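# On the Maximal Halfspace Depth of a Continuous Distribution Whose Projections Are All Nearly Symmetric

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution is halfspace symmetric exactly when some point has halfspace depth at least 1/2. We consider distributions on $\mathbf R^d$ which give no mass to hyperplanes and whose $k$-dimensional projections, $2\le k\le d$, each have a point of depth at least $1/2-\epsilon$. How deep a point must such a distribution itself have? In the limit $\epsilon\downarrow0$, the best possible guarantee is shown to be
$$\left(\tfrac12+o(1)\right)d^{-1/(k+1)}$$
as $d\to\infty$, uniformly in $k$. The examples are normal mixtures built from intersecting set systems, such as the hyperplanes of a finite projective space. Their $k$-dimensional projections are arbitrarily close in total variation to centrally symmetric distributions. The matching lower bound is proved by extracting such a set system from an arbitrary sequence of examples. For $0<\epsilon\le1/4$ and $k\ge16\log\min\{d,\log(1/\epsilon)\}$, the best guarantee is shown to be $\min\{1,k\log(1/\epsilon)/d\}$, within absolute constant factors.

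*AMS 2020 Subject Classification:* Primary 62H05; Secondary 52A35, 05D15.

*Key words and phrases:* halfspace symmetry; halfspace depth; projection pursuit; centerpoint; intersecting family.

## 1 Introduction

Zuo and Serfling (2000) introduced *halfspace symmetry* as a common generalization of central and angular symmetry. Their Theorem 2.4 characterizes it through projections: $X$ is halfspace symmetric about $\theta$ if and only if $u'\theta$ is a median of $u'X$ for every $u$. In their Remarks 2.3 they stress that symmetric models only approximate actual distributions. It is thus natural to ask how much of the characterization survives approximation.

If $\theta$ is given, nothing is lost, since the depth of $\theta$ is the infimum of its depths in one-dimensional projections. In location problems, however, $\theta$ is unknown, and each projection has its own center. For exact symmetry and a positive density this makes no difference: if all planar projections are halfspace symmetric, then the median of $u'X$ is linear in $u$ on each plane, and hence linear. For approximate symmetry it makes a large difference, whose size we determine.

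We measure closeness to halfspace symmetry by the maximal halfspace depth. Suppose that a distribution on $\mathbf R^d$ gives no mass to hyperplanes, and that all its $k$-dimensional projections, $k\ge2$, have maximal depth at least $1/2-\epsilon$. We find that the maximal depth guaranteed for the distribution itself is

- asymptotic to $\frac12d^{-1/(k+1)}$, uniformly in $k$, when first $\epsilon\downarrow0$ and then $d\to\infty$ (Theorem 3.1), and
- of exact order $\min\{1,k\log(1/\epsilon)/d\}$, when $0<\epsilon\le1/4$ and $k\ge16\log\min\{d,\log(1/\epsilon)\}$ (Theorem 3.2).

For comparison, Rado (1946) guarantees depth $1/(d+1)$ for every distribution. The usual argument through Helly's theorem improves this under our hypothesis only to order $k/d$ (Corollary 2.1). For planar projections, the true order in the limit is $d^{-1/3}$.

The maximal depth is a familiar index of symmetry (see Nagy, Schütt and Werner (2019) for a review). Rousseeuw and Struyf (2004) characterized angular symmetry by it, and Dutta, Ghosh and Chaudhuri (2011) based a test on it. The closest published work known to us concerns the *most* symmetric projection. Klartag (2010) established the existence of nearly radial marginals in high dimension, and Magazinov and Pór (2018) showed that some projection always improves on Rado's bound. Our question runs in the opposite direction, from all the projections to the distribution. The approximation of depth by finitely many random directions is a different problem, treated by Briend, Lugosi and Oliveira (2023).

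Section 2 contains definitions and two lemmas. The theorems and the examples are presented in Section 3, and Section 4 discusses their scope. The lower bound of Theorem 3.1 is proved in the Appendix.

## 2 Symmetry and Depth of Projections

### 2.1 Definitions

Let $X$ have distribution $F$ on $\mathbf R^d$. We call $F$ *continuous* if every hyperplane has probability zero. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_n$ is the standard basis of $\mathbf R^n$.

The *halfspace depth* and the *maximal depth* are
$$HD(x;F)=\inf\{P(X\in H): H\text{ a closed halfspace},\ x\in H\},\qquad \Delta(F)=\max_x HD(x;F).$$
The maximum is attained (Rousseeuw and Ruts (1999), Proposition 7). The distribution is *halfspace symmetric* about $\theta$ if $HD(\theta;F)\ge1/2$. It is *centrally symmetric* about $\theta$ if $X-\theta$ and $\theta-X$ have the same law, and *angularly symmetric* if this holds for their directions. For continuous $F$ we have $\Delta(F)\le1/2$.

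Write $F_E$ for the law of the orthogonal projection of $X$ onto a subspace $E$, and put
$$\Delta_k(F)=\inf_{\dim E=k}\Delta(F_E).$$
Projection does not decrease depth, so $\Delta_1(F)\ge\dots\ge\Delta_d(F)=\Delta(F)$. For $2\le k\le d$ and $\epsilon>0$, define
$$D(d,k,\epsilon)=\inf\{\Delta(F): F\text{ continuous on }\mathbf R^d,\ \Delta_k(F)\ge\tfrac12-\epsilon\},$$
$$D(d,k)=\lim_{\epsilon\downarrow0}D(d,k,\epsilon)=\sup_{\epsilon>0}D(d,k,\epsilon).$$
A normal distribution shows that both quantities are at most 1/2.

### 2.2 First properties

The first lemma is a form of the standard argument for Rado's theorem.

**Lemma 2.1** *Let $F$ be any distribution on $\mathbf R^d$, and let $1\le k\le d$.*

(i) *If affine functions $g_0,\dots,g_k$ sum to a negative constant, then $\Delta_k(F)\le\max_jP(g_j(X)<0)$.*

(ii) *If $\Delta(F)<\gamma\le1$, then there are affine functions $f_1,\dots,f_n$, with $2\le n\le d+1$, such that*
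$$\sum_if_i=-1,\qquad P(f_i(X)<0)<\gamma\quad\text{for each }i,$$
*and such that $\sum_iu_if_i$ is constant only when $u_1=\dots=u_n$.*

PROOF. (i) The gradients of the $g_j$ sum to zero, so they lie in a $k$-dimensional subspace $E$. For each $x\in E$, some $g_j(x)$ is negative. Then $HD(x;F_E)\le P(g_j(X)\le g_j(x))\le P(g_j(X)<0)$.

(ii) The open halfspaces of probability less than $\gamma$ cover $\mathbf R^d$. Some $2d$ of them cover the complement of a large cube, so by compactness finitely many cover $\mathbf R^d$. By Helly's theorem, applied to their complements, at most $d+1$ suffice. Write these as $\{f_i<0\}$. By Farkas' lemma, some nonnegative combination of the $f_i$ equals $-1$. Discard the zero terms and absorb the coefficients into the $f_i$.

Now take such a system with $n$ minimal. Clearly $n\ge2$. If the last assertion failed, the space of $u$ with $\sum u_if_i$ constant would have dimension at least two. It would then contain a vector with $\sum u_if_i=0$ and $\max_i u_i=1$. The identity $\sum(1-u_i)f_i=-1$ would contradict minimality. □

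Divide the functions in (ii) as evenly as possible into $k+1$ groups, some possibly empty, and apply (i) to the group sums. The union bound yields

**Corollary 2.1** *For every $F$, $\ \Delta(F)\ge\Delta_k(F)\big/\lceil(d+1)/(k+1)\rceil$.*

For continuous $F$ and a nonconstant affine function $g$, let $\mathrm{Med}(g)$ be the midpoint of the interval of medians of $g(X)$. The event
$$L(g)=\{g(X)\le\mathrm{Med}(g)\}$$
has probability 1/2. For $\delta>0$,
$$P\big(L(g)\cap\{g(X)\ge0\}\big)\ge\delta\quad\text{implies}\quad P(g(X)<0)\le\tfrac12-\delta, \tag{1}$$
since the hypothesis forces $\mathrm{Med}(g)\ge0$.

**Lemma 2.2** *Let $F$ be continuous with $\Delta_2(F)\ge\frac12-\epsilon$. If $g$, $h$ and $g+h$ are nonconstant affine functions, then*
$$P\big((L(g)\cap L(h))\setminus L(g+h)\big)\le3\epsilon.$$

PROOF. Let $E$ be a plane containing the gradients of $g$ and $h$, and let $\theta$ be a deepest point of $F_E$. For $f\in\{g,h,g+h\}$, the event $L_\theta(f)=\{f(X)\le f(\theta)\}$ has probability within $\epsilon$ of 1/2. One of $L_\theta(f)$ and $L(f)$ contains the other, so their symmetric difference has probability at most $\epsilon$. Finally, $L_\theta(g)\cap L_\theta(h)\subset L_\theta(g+h)$. □

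## 3 The Depth Guaranteed by Nearly Symmetric Projections

### 3.1 Main results

**Theorem 3.1** *Let $2\le k\le d$.*

(i) $D(d,k)\ge\frac12\left[(d+1)^{-1/(k+1)}-(d+1)^{-1}\right]$.

(ii) *If $q$ is a prime power and $d\ge q+q^2+\dots+q^{k+1}$, then $D(d,k)<1/(2q)$.*

(iii) *As $d\to\infty$, uniformly in $k$,*
$$D(d,k)=\left(\tfrac12+o(1)\right)d^{-1/(k+1)}.$$

**Theorem 3.2** *Let $2\le k\le d$, $\ 0<\epsilon\le1/4$ and $\ell=\log(1/\epsilon)$.*

(i) $D(d,k,\epsilon)\le\min\{\frac12,\ k\ell/d\}$.

(ii) *If $k\ge16\log\min\{d,\ell\}$, then $D(d,k,\epsilon)\ge\frac1{2000}\min\{1,\ k\ell/d\}$.*

**Remarks 3.1** (i) As $d\to\infty$, we have $D(d,k)\to0$ if and only if $k/\log d\to0$, and $D(d,k)\to1/2$ if and only if $k/\log d\to\infty$. If $k/\log d\to c\in(0,\infty)$, the limit is $\frac12e^{-1/c}$.

(ii) Theorem 3.1 remains true if the condition $\Delta_k(F)\ge\frac12-\epsilon$ is replaced by the requirement that each $k$-dimensional projection be within total variation distance $\epsilon$ of a centrally symmetric distribution. This requirement implies the original condition, and the examples below satisfy it (Lemma 3.2). The same then holds with angular or halfspace symmetry in place of central symmetry.

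(iii) Some restriction on $k$ is necessary in Theorem 3.2(ii). Without it, letting $\epsilon\downarrow0$ would give $D(d,2)\ge1/2000$ for all $d$. □

### 3.2 A family of normal mixtures

Here and in §3.3, put $n=d+1$ and identify $\mathbf R^d$ with the hyperplane $\{x\in\mathbf R^n:\sum x_i=1\}$. For $S\subset[n]$ with $|S|\ge2$, let $K_S$ be the convex hull of $\{e_i:i\in S\}$, and let $c_S$ be its centroid. Let $\Pi_S$ be the orthogonal projection onto
$$\{v\in\mathbf R^n:\ \textstyle\sum v_i=0,\ \ v_i=0\text{ for }i\notin S\}.$$
For $R>0$, put $\Sigma_S=R^2\Pi_S+R^{-2}\Pi_{[n]}$.

Given a random set $S$ with $|S|\ge2$, let $F_R$ be the corresponding mixture of the normal laws $N(c_S,\Sigma_S)$. It has a positive density. For large $R$, each component is spread widely along the affine hull of one face of a simplex, and is concentrated near that hull. Define the *load* of $S$ as $\max_iP(i\in S)$.

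**Lemma 3.1** (i) *$\limsup_{R\to\infty}\Delta(F_R)$ is at most half the load of $S$.*

(ii) *For $p\in K_S$, the total variation distance between $N(c_S,\Sigma_S)$ and $N(p,\Sigma_S)$ is at most $1/R$.*

PROOF. (i) The $d+1$ functions $f_i(x)=1/(2n)-x_i$ sum to $-1/2$. Under $N(c_S,\Sigma_S)$, the $i$th coordinate has mean 0 and variance at most $R^{-2}$ if $i\notin S$. It has mean $1/|S|$ and variance at least $R^2/2$ if $i\in S$. Hence $P(f_i(X)<0)\to\frac12P(i\in S)$. Apply Lemma 2.1(i) with $k=d$.

(ii) The vector $p-c_S$ lies in the range of $\Pi_S$ and has length at most 1. The Mahalanobis distance $\delta$ between the means is therefore at most $1/R$. With $\Phi$ the standard normal cdf, the total variation distance is $2\Phi(\delta/2)-1\le\delta$. □

**Lemma 3.2** *Suppose that any $k+1$ possible values of $S$, repetitions allowed, have a common element. Then every $k$-dimensional projection of $F_R$ is within total variation distance $1/R$ of a centrally symmetric distribution. Consequently, $D(d,k)$ is at most half the load of $S$.*

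PROOF. Fix a $k$-dimensional projection. Any $k+1$ of the faces $K_S$ in use share a vertex, so by Helly's theorem their images have a common point $\theta$. Choose $p_S\in K_S$ with image $\theta$, and move the mean of each component from $c_S$ to $p_S$. By Lemma 3.1(ii), this changes $F_R$ by at most $1/R$ in total variation. The projection of the new mixture is centrally symmetric about $\theta$.

Thus $\Delta_k(F_R)\ge\frac12-1/R$, so that $D(d,k,1/R)\le\Delta(F_R)$. Let $R\to\infty$ and use Lemma 3.1(i). □

Finite projective spaces are a classical source of intersecting families with small load. See Füredi (1988), and Naor and Wool (1998), from whom we take the term.

### 3.3 Upper bounds

PROOF OF THEOREM 3.1(ii). The projective space of dimension $k+1$ over the field with $q$ elements has $1+q+\dots+q^{k+1}\le n$ points. Identify them with elements of $[n]$, and let $S$ be a uniformly chosen hyperplane. Any $k+1$ hyperplanes meet, and the load is $(q^{k+1}-1)/(q^{k+2}-1)<1/q$. Apply Lemma 3.2. □

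PROOF OF THEOREM 3.1(iii), GIVEN (i). Put $r=k+1$ and $t=n^{-1/r}$. Then $t\sim d^{-1/r}$ uniformly in $k$, and (i) gives $D(d,k)\ge\frac12t(1-n^{-2/3})$. It remains to show that $\limsup 2D(d,k)/t\le1$ along any sequence of pairs $(d,k)$ with $d\to\infty$. Passing to a subsequence, we may assume that $t\to t_0\in[0,1]$.

*Case 1: $t_0=1$.* Use $D(d,k)\le1/2$.

*Case 2: $t_0=0$.* Let $q$ be the largest prime not exceeding $1/t-1$. Then $1+q+\dots+q^r\le(q+1)^r\le n$, and $qt\to1$ by the prime number theorem. Apply (ii).

*Case 3: $0<t_0<1$.* Here $r\sim\log n/\log(1/t_0)$. Fix $p\in(t_0,1)$. For some $c>0$ and all large $n$, we have $np^r=(p/t)^r\ge n^c$.

Form $n$ subsets of $[n]$ by placing each element in each subset independently with probability $p$. The probability that some $r$ of these sets have empty intersection is at most $n^r\exp(-np^r)$, which tends to zero. By Hoeffding's inequality, with probability tending to one, each set has at least two elements and each element lies in at most $pn+n^{2/3}$ sets.

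Fix a family with all these properties, and let $S$ be a uniformly chosen member. Lemma 3.2 gives $\limsup D(d,k)\le p/2$. Now let $p\downarrow t_0$. □

PROOF OF THEOREM 3.2(i). Put $s=\lceil(k+1)\ell\rceil$, so that $2\le s\le2k\ell$. It suffices to show that $D(d,k,\epsilon)\le s/(2n)$, and we may assume $s\le n$. Let $S$ be a uniformly chosen $s$-element subset of $[n]$, which has load $s/n$. By Lemma 3.1(i), we need only check that $\Delta_k(F_R)\ge\frac12-\epsilon$ for $R\ge2/\epsilon$.

Suppose not. Lemma 2.1(ii), applied to a suitable $k$-dimensional projection, gives at most $k+1$ affine functions with sum $-1$, each negative with probability less than $\frac12-\epsilon$. One of them, say $g$, is negative at $n/(k+1)$ or more of the vertices $e_i$. The probability that $K_S$ contains none of these vertices is at most $(1-1/(k+1))^s\le\epsilon$.

If $K_S$ contains such a vertex $e_i$, then $N(e_i,\Sigma_S)$ gives $\{g<0\}$ probability at least 1/2. Hence, by Lemma 3.1(ii),
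$$P(g(X)<0)\ge(1-\epsilon)\left(\tfrac12-\tfrac1R\right)\ge\tfrac12-\epsilon,$$
a contradiction. □

### 3.4 Lower bounds

Both lower bounds are obtained by combining the functions of Lemma 2.1(ii) into $k+1$ functions to which (1) applies. For Theorem 3.2, a greedy choice suffices.

PROOF OF THEOREM 3.2(ii). Let $F$ be continuous with $\Delta_k(F)\ge\frac12-\epsilon$. If $\ell<4$, Corollary 2.1 gives $\Delta(F)\ge k/(8d)\ge k\ell/(32d)$. Assume therefore that $\ell\ge4$, and put $b=\min\{d,\lfloor\ell/4\rfloor\}$. Since $24b\,2^b\le e^{4b}$, we have
$$3b\epsilon\le2^{-b}/8,\qquad 8\log b\le k/2. \tag{2}$$
We may assume that $\Delta(F)<1/4$. Choose $\gamma\in(\Delta(F),1/4)$, and take $f_1,\dots,f_n$ from Lemma 2.1(ii). Some $f_i(X)$ is always negative, so $\gamma n>1$.

Divide the $f_i$ into as few groups as possible of size at most $\lfloor1/(4\gamma)\rfloor$, and let $h_1,\dots,h_m$ be the group sums. Then
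$$m\le8\gamma n+1\le9\gamma(d+1),\qquad P(h_i(X)<0)\le1/4.$$
For each nonempty proper subset $I$ of $[m]$, the function $h_I=\sum_{i\in I}h_i$ is nonconstant.

(a) *Every nonempty $B\subset[m]$ with $|B|\le b$ contains a set $I$ with $|I|\ge|B|/8$ and $P(h_I(X)<0)<\frac12-\epsilon$.*

Let $C$ be the random set of those $i\in B$ for which $0\le h_i(X)\le\mathrm{Med}(h_i)$. Then $E|C|\ge|B|/4$, so $P(|C|\ge|B|/8)\ge1/8$. By (2), some $I\subset B$ with $|I|\ge|B|/8$ satisfies $P(C=I)\ge3b\epsilon$. On this event $h_I(X)\ge0$, so in particular $I\ne[m]$. Applying Lemma 2.2 to the successive partial sums of $h_I$ gives
$$P\big(L(h_I)\cap\{h_I(X)\ge0\}\big)\ge3b\epsilon-3(b-1)\epsilon=3\epsilon.$$
Now (a) follows from (1).

(b) Partition $[m]$ by using (a) repeatedly. At each step, let $B$ consist of $b$ of the remaining indices, or of all of them if fewer remain, and remove the resulting set $I$. There are at most $8m/b$ steps of the first kind. Each step of the second kind removes at least an eighth of what remains, so there are at most $1+8\log b$ of these.

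If $m\le kb/16$, then by (2) the partition has at most $k+1$ parts. After padding with zero functions, Lemma 2.1(i) gives $\Delta_k(F)<\frac12-\epsilon$, which is false. Hence $9\gamma(d+1)>kb/16$. Let $\gamma\downarrow\Delta(F)$, and use $d+1\le3d/2$ and $b\ge\min\{d,\ell/8\}$, to obtain
$$\Delta(F)\ge\frac{kb}{216\,d}\ge\frac1{2000}\min\{1,\ k\ell/d\}.\qquad\square$$

Theorem 3.1(i) needs a finer argument, since as few as three sets must then cover all the indices. The idea is to pass to a limit in which the events $L(g)$ define a random ordering. Pairing outcomes with opposite leading directions produces usable sets which omit only a fraction $2\gamma$ of the indices. The details are deferred to the Appendix.

## 4 Concluding Discussion

For continuous distributions, near symmetry of the projections carries more information than Helly's theorem reveals. With $k$ fixed and $\epsilon\downarrow0$, it raises the guaranteed depth from order $1/d$ to order $d^{-1/(k+1)}$. However, unless $k/\log d\to\infty$, it does not force the depth toward 1/2, however small the tolerance.

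This limits the use of projection pursuit for justifying a symmetric model with unknown center. If $G$ is halfspace symmetric, then the supremum of $|F(H)-G(H)|$ over halfspaces $H$ is at least $\frac12-\Delta(F)$. For $k=o(\log d)$ and large $R$, the mixtures used for Theorem 3.1 are thus at distance at least $\frac12-o(1)$ from every halfspace symmetric distribution. Yet each of their $k$-dimensional projections is as close as we please to a centrally symmetric one.

Some questions remain open. Our lower bounds, apart from Corollary 2.1, use continuity through Lemma 2.2, and we do not know whether the same rates hold for distributions with atoms. The proof of Theorem 3.1(i) uses compactness and gives no rate in $\epsilon$. In particular, the order of $D(d,k,\epsilon)$ for $k<16\log\min\{d,\log(1/\epsilon)\}$ is not determined here in general.

## Appendix: Proof of Theorem 3.1(i)

We may assume that $D(d,k)<1/2$. Fix $\gamma$ with $D(d,k)<\gamma<1/2$. We shall prove that
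$$(d+1)(2\gamma)^{k+1}+(k+1)(2\gamma)^k\ge1. \tag{A.1}$$
By the binomial theorem, the left side is at most $(d+1)\big(2\gamma+\frac1{d+1}\big)^{k+1}$. The result then follows on letting $\gamma\downarrow D(d,k)$.

### A.1 Passage to the limit

For each $m$, choose a continuous $F_m$ with $\Delta_k(F_m)\ge\frac12-\frac1m$ and $\Delta(F_m)<\gamma$. Take functions $f_1,\dots,f_n$, depending on $m$, from Lemma 2.1(ii). Passing to a subsequence, we may assume that $n$ is fixed, with $2\le n\le d+1$.

Let $U$ be the set of vectors in $\mathbf Q^n$ whose coordinates are not all equal. For $u\in U$, the function $f_u=\sum u_if_i$ is nonconstant. For $X$ with law $F_m$, define
$$\sigma(u)=\begin{cases}-1&\text{on }L(f_u),\\+1&\text{otherwise},\end{cases}\qquad T=\{i: f_i(X)<0\}.$$
The pair $(\sigma,T)$ takes values in the compact metrizable space $\{-1,1\}^U\times2^{[n]}$. Along a further subsequence its laws converge weakly. From now on, $P$ and $E$ refer to the limit. Events involving only $T$ and finitely many values of $\sigma$ are both open and closed, so their probabilities converge. The limit has the following properties.

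**P1** $P(\sigma(u)=1)=\frac12$ for $u\in U$, and $P(i\in T)\le\gamma$ for $i\in[n]$.

**P2** Almost surely, for all $u,v\in U$ and rational $c\ne0$: $\sigma(cu)=\mathrm{sign}(c)\,\sigma(u)$, and if $\sigma(u)=\sigma(v)$, then $u+v\in U$ and $\sigma(u+v)=\sigma(u)$.

**P3** There are no nonnegative vectors $\lambda_0,\dots,\lambda_k\in U$ with sum $(1,\dots,1)$ such that
$$P\big(T\cap\mathrm{supp}\,\lambda_j=\emptyset,\ \sigma(\lambda_j)=-1\big)>0\quad\text{for every }j.$$

Property P1 is immediate.

For P2, the scaling rule holds almost surely under each $F_m$. So does $\sigma(v)=-\sigma(u)$ when $u+v\notin U$, because $f_u+f_v$ is then constant. When $u+v\in U$, Lemma 2.2 shows that the event $\{\sigma(u)=\sigma(v)=-1,\ \sigma(u+v)=1\}$ has limiting probability zero. The case of positive signs follows by scaling, and there are only countably many conditions.

For P3, suppose that all the probabilities exceed some $\delta>0$. Then they do so under $F_m$ for large $m$. Since $T\cap\mathrm{supp}\,\lambda_j=\emptyset$ implies $f_{\lambda_j}(X)\ge0$, (1) shows that each $f_{\lambda_j}(X)$ is negative with probability at most $\frac12-\delta$. These $k+1$ functions sum to $-1$. Lemma 2.1(i) gives $\Delta_k(F_m)\le\frac12-\delta$, which is false for large $m$.

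Only P1–P3 will be used below.

### A.2 Leading directions

For nonempty $J\subset[n]$, let $\mathbf R^J$ be the space of vectors supported in $J$, and put $U_J=U\cap\mathbf R^J$. This set is dense in $\mathbf R^J$. Complements of index sets are taken in $[n]$. The next lemma is the first step in the classical description of orderings of $\mathbf Q^n$ (see, e.g., Robbiano (1985)).

**Lemma A.1** *Let $\sigma$ satisfy the conditions in P2. For each nonempty $J$, there is a unique unit vector $y^J\in\mathbf R^J$ such that*
$$\sigma(u)=\mathrm{sign}(u'y^J)\quad\text{whenever }u\in U_J\text{ and }u'y^J\ne0.$$
*It depends continuously on $\sigma$. If $I\subset J$ and the restriction of $y^J$ to $I$ is nonzero, then $y^I$ is that restriction, normalized.*

PROOF. The set $K=\{u\in U_J:\sigma(u)=1\}$ is closed under positive rational combinations and does not contain 0. Its convex hull does not contain 0 either, since a feasible system of rational linear equations and inequalities has a rational solution. Hence some unit vector $y\in\mathbf R^J$ satisfies $u'y\ge0$ on $K$. As $\sigma$ is odd, $y$ has the required property.

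Two distinct unit vectors give opposite signs on a nonempty open set of $u$, which proves uniqueness. If $\sigma_m\to\sigma$ pointwise, then any limit point of the corresponding vectors has the required property for $\sigma$. Continuity thus follows from uniqueness, and so does the statement on restrictions. □

Define a random strictly decreasing *chain* of nonempty sets by
$$J_1=[n],\qquad J_{l+1}=J_l\setminus\mathrm{supp}\,y^{J_l},$$
stopping when nothing remains. For nonempty $I$, the last member $J$ of the chain that contains $I$ is the only member for which $J\supset I$ and $y^J$ does not vanish on $I$. By Lemma A.1, $y^I$ is the normalized restriction of this $y^J$.

We use the following consequence of Theorems 1 and 2 of Rousseeuw and Struyf (2004), which extend Theorem 2.6 of Zuo and Serfling (2000): *a distribution which is halfspace symmetric about $\theta$ and has no atom at $\theta$ is angularly symmetric about $\theta$.*

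**Lemma A.2** *For each nonempty $J$, the measure*
$$\nu_J(\cdot)=P\big(J\text{ belongs to the chain},\ y^J\in\cdot\,\big)$$
*is invariant under $z\mapsto-z$.*

PROOF. Let $I$ be nonempty. By P1, $P(u'y^I>0)\le1/2$ for $u\in U_I$. Fatou's lemma extends this to all $u\in\mathbf R^I$. Thus the unit vector $y^I$ is halfspace symmetric about 0, and by the result just quoted its law is invariant under $z\mapsto-z$.

This law is the sum, over $J\supset I$, of the images of $\nu_J$ under normalized restriction to $I$, with the vectors vanishing on $I$ discarded. These operations commute with $z\mapsto-z$, and the term $J=I$ is $\nu_I$ itself. The lemma follows by downward induction on $|I|$. □

### A.3 Large admissible sets

For nonempty $I$, let $Z_I$ be the (possibly empty) closed support of the measure $P(T\cap I=\emptyset,\ y^I\in\cdot\,)$. Almost surely,
$$y^I\in Z_I\quad\text{for every nonempty }I\text{ disjoint from }T. \tag{A.2}$$
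Call $I$ *admissible* if $Z_I$ contains either a vector with no positive coordinate or a pair of opposite vectors. Admissibility is a nonrandom property.

**Lemma A.3** *For every probability measure $w$ on $[n]$, some admissible set $I$ satisfies $w(I^c)\le2\gamma$.*

PROOF. Let $\beta$ be the minimum of $w(I^c)$ over admissible $I$, with $\beta=1$ if there is no admissible set. Since $Ew(T)\le\gamma<1/2$, it suffices to prove that $\beta\le2Ew(T)$. We may assume $\beta>0$.

(a) *Stopping the chain.* Let $J_*$ be the last member of the chain with $w(J_*^c)<\beta$. Put
$$A=J_*^c,\qquad B=\mathrm{supp}\,y^{J_*},\qquad A^+=\{i\in A:\sigma(e_i)=1\}.$$
Then $w(A)<\beta\le w(A\cup B)$. The event $J_*=J$ occurs exactly when $J$ belongs to the chain and $w(J^c)<\beta\le w(J^c\cup\mathrm{supp}\,y^J)$. The last condition is unchanged when $y^J$ is replaced by $-y^J$, so Lemma A.2 gives
$$(J_*,\,y^{J_*})\stackrel{\mathrm d}{=}(J_*,\,-y^{J_*}). \tag{A.3}$$

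The set $A$ is the disjoint union of the sets $\mathrm{supp}\,y^J$ over the members $J$ preceding $J_*$, and $\sigma(e_i)=\mathrm{sign}(y^J_i)$ for $i\in\mathrm{supp}\,y^J$. Therefore, with $\mathrm{sign}(0)=0$,
$$2w(A^+)-w(A)=\sum_{J\text{ in the chain}}\mathbf I\{w(J^c\cup\mathrm{supp}\,y^J)<\beta\}\sum_{i\in J}w(\{i\})\,\mathrm{sign}(y_i^J).$$
Each summand is an odd function of $y^J$. By Lemma A.2 again,
$$2Ew(A^+)=Ew(A). \tag{A.4}$$

(b) *One outcome.* Put $W=T\cup A^+$. We claim that, almost surely,
$$A\not\subset W\quad\text{implies}\quad w(W)\ge\beta. \tag{A.5}$$
Indeed, suppose that $I=W^c$ meets $A$. The last member $J$ of the chain containing $I$ then precedes $J_*$, so $\mathrm{supp}\,y^J\subset A$. As $I$ avoids $A^+$, the restriction of $y^J$ to $I$ has no positive coordinate, and hence neither has $y^I$. Since $I$ also avoids $T$, it is admissible by (A.2). This proves (A.5).

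Since $\beta>w(A)$, it follows that $w(W)\ge w(A)$ whether or not $A\subset W$.

(c) *Two outcomes.* By (A.3), we can couple two copies $(\sigma,T)$ and $(\tilde\sigma,\tilde T)$, each with law $P$, so that they have the same $J_*$ and opposite vectors $y^{J_*}$. They then have the same $A$ and $B$. We claim that, almost surely,
$$w(W)+w(\tilde W)\ge\beta+w(A). \tag{A.6}$$
If one of $W$ and $\tilde W$ fails to contain $A$, this follows from (b). Otherwise $w(W\cap\tilde W)\ge w(A)$, and it suffices to show that $w(W\cup\tilde W)\ge\beta$.

Put $I=(W\cup\tilde W)^c$, a subset of $J_*$. If $I$ misses $B$, then $W\cup\tilde W$ contains $A\cup B$, which has weight at least $\beta$. If $I$ meets $B$, then by Lemma A.1 the two copies have opposite vectors $y^I$. Both lie in $Z_I$ by (A.2), because $I$ avoids $T$ and $\tilde T$. Thus $I$ is admissible, and again $w(I^c)\ge\beta$. This proves (A.6).

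Taking expectations in (A.6), and using $w(W)\le w(T)+w(A^+)$ together with (A.4), we obtain
$$2Ew(T)+Ew(A)\ge\beta+Ew(A),$$
as required. □

### A.4 The covering argument

For each admissible $I$, fix $z^I\in Z_I$ such that either $z^I$ has no positive coordinate or $-z^I\in Z_I$. Fix also an index $a(I)\in I$ at which $z^I$ is nonzero.

**Lemma A.4** *There are no admissible sets $I_0,\dots,I_k$ which cover $[n]$ in such a way that each $a(I_j)$ belongs to some $I_l$ with $l\ne j$.*

PROOF. Suppose that there are. Consider the tuples $(\lambda_0,\dots,\lambda_k)$ with $\lambda_j\in\mathbf R^{I_j}$ and $\sum_j\lambda_j=(1,\dots,1)$. They form an affine space defined over $\mathbf Q$. Because the $I_j$ cover $[n]$, the tuples for which every $\lambda_j$ is strictly positive on $I_j$ form a nonempty open subset of this space.

For each $j$, we can change the coordinate $a(I_j)$ of $\lambda_j$ while keeping its other coordinates fixed, by compensating in some $\lambda_l$. Hence the condition $\lambda_j'z^{I_j}=0$ defines a proper affine subspace, and so does the condition that all $n$ coordinates of $\lambda_j$ be equal. Choose a rational tuple in the open subset which avoids these finitely many subspaces.

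For each $j$ we now have $\lambda_j\in U$, and $\lambda_j'z<0$ for some $z\in Z_{I_j}$. By the definition of support,
$$P\big(T\cap I_j=\emptyset,\ \lambda_j'y^{I_j}<0\big)>0.$$
On this event $\sigma(\lambda_j)=-1$, contradicting P3. □

PROOF OF (A.1). By Lemma A.3 and the minimax theorem for finite games, there is a random admissible set $I$ which omits each $i\in[n]$ with probability at most $2\gamma$. Let $I_0,\dots,I_k$ be independent copies of it.

They fail to cover $[n]$ with probability at most $n(2\gamma)^{k+1}$. For each $j$, conditioning on $I_j$ shows that $a(I_j)$ lies in none of the other $k$ sets with probability at most $(2\gamma)^k$. By Lemma A.4, one of these failures always occurs. Hence
$$1\le n(2\gamma)^{k+1}+(k+1)(2\gamma)^k.$$
Since $n\le d+1$, this proves (A.1), and with it Theorem 3.1(i). □
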